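# The Price of Separability: Marginal Product Bases for Stationary Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional data on a $D$-dimensional domain can be stored and analyzed cheaply once they are expanded over separable functions. A marginal product basis is a set of such functions chosen to minimize the mean squared error. It cannot outperform the eigenfunctions of the covariance. In this paper, we ask how many separable functions are needed to replace $k$ eigenfunctions, and we determine the worst case for stationary fields up to an absolute constant. Let $q\le D$ be the number of coordinates in which the covariance is not even. We show that $2(q+1)k$ separable functions always achieve at most twice the error of $k$ eigenfunctions. Conversely, for every periodic travelling wave in $q\ge2$ coordinates and every $K$, no $K$ real separable functions explain more variance than $\min(7/8,6/q)K$ eigenfunctions. The loss therefore persists at large ranks, even on two-dimensional domains. It disappears when the marginal factors may be complex. The lower bound comes from a direct sum inequality for real tensor approximation, which also determines the real border rank of $D$-fold multiplication in $\mathbb C^n$ up to a constant factor.

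*Keywords:* functional data; basis representation; stationary random field; tensor decomposition; border rank

## 1 Introduction

A sample of images or space-time records is commonly modeled as a set of realizations of a random function $U$ on a product domain $\mathcal M=\mathcal M_1\times\cdots\times\mathcal M_D$. The most accurate linear representation of rank $k$ is given by functional principal component analysis (FPCA), whose error is the eigenvalue tail
$$\tau(k)=\sum_{l>k}\rho_l .$$
Each eigenfunction is, however, an unstructured function of $D$ arguments, and the cost of storing it grows exponentially with $D$.

Separable functions $\prod_d\xi_d(x_d)$ avoid this cost. Chen, Delicado, and Müller (2017) form orthonormal products from the marginal covariances, and these are the eigenfunctions of $U$ under weak separability (Lynch and Chen, 2018). Consagra, Venkataraman, and Qiu (2021) drop both orthogonality and assumptions of separability on the covariance. They optimize over all sets of $K$ real separable functions and call the result an optimal *marginal product basis* (MPB). Their Theorem 2.1 bounds its excess error over FPCA by the error of a certain tensor decomposition, along with truncation and sampling terms. They regard this cost as negligible at large ranks, but give no estimate of it. The number of parameters of an MPB is linear in $D$ for fixed $K$, so the unresolved issue is how large $K$ has to be.

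We answer this question for stationary fields, measuring the cost by the factor by which the rank must be inflated to recover the accuracy of FPCA. The worst-case factor is of order $q+1$, where $q$ counts the coordinates in which the covariance lacks reflection symmetry. Thus it is independent of $D$ for isotropic fields and is never more than linear in $D$. With orthonormal real products it can be exponential.

The upper bound is a new combination of known tools. The first is the representation of a stationary kernel by random Fourier features (Rahimi and Recht, 2007). The second is volume sampling (Deshpande et al., 2006; Guruswami and Sinop, 2012), which Kressner, Ni, and Uschmajew (2023) carried over to Hilbert spaces. The third is the conversion of a complex product into linearly many real ones. This underlies the separated formula for $\sin(x_1+\cdots+x_D)$ of Mohlenkamp and Monzón (2005) and the comparison of real and complex ranks in Ballico (2014).

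The lower bound is our main contribution. It requires showing that $n$ waves of different frequencies cannot share much of this conversion cost. For *exact* representation this is known: $n(D+1)$ real products are needed, by the multilinear form of the bound of Alder and Strassen (1981). See Li (2026, Proposition 3.5), who also proves rank additivity for all real Hankel tensors. Exact rank gives no lower bound on approximation error, however. A tensor can be a limit of tensors of smaller rank (de Silva and Lim, 2008), and border rank is not additive (Schönhage, 1981; Christandl et al., 2021). We prove that order $nD$ products are needed even to explain a fixed fraction of the variance. We know of no earlier bound, even for the border rank, that exceeds the trivial value $2n$ by a fixed factor as $n$ grows. The proof is a randomized, metric version of the substitution method of algebraic complexity (Bürgisser, Clausen, and Shokrollahi, 1997).

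Section 2 sets out the model and states the upper bound. Section 3 gives the lower bound and its consequences for tensor approximation and regularization. Section 4 discusses what remains open. All theorems are proved in the Supplementary Material.

## 2 Marginal Product Bases for Stationary Fields

### 2.1 Background and Model Description

Let each $\mathcal M_d\subset\mathbb R^{p_d}$ be compact and carry a probability measure, such as normalized Lebesgue measure or the uniform measure on a grid. Put $H_d=\mathbb L^2(\mathcal M_d)$ and $\mathcal H=\bigotimes_{d=1}^DH_d$. These spaces are real. A subscript $\mathbb C$ denotes complexification, and the orthogonal projection $P_V$ onto a real subspace is extended linearly to complex vectors. We write $[K]=\{1,\dots,K\}$.

**Assumption 1.** $U$ is a real, mean zero random element of $\mathcal H$ with covariance $C(\boldsymbol x,\boldsymbol y)=c(\boldsymbol x-\boldsymbol y)$, where $c$ is a nonzero continuous positive definite function on $\mathbb R^{p_1+\cdots+p_D}$.

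We also write $C$ for the covariance operator, with eigenvalues $\rho_1\ge\rho_2\ge\cdots$ and orthonormal eigenfunctions $\psi_l$. The tail $\tau$ is extended to real arguments by linear interpolation.

**Definition 2.1 (MPB error).** A *real product* is a function $\prod_{d=1}^D\xi_d(x_d)$ with $\xi_d\in H_d$. Let
$$e_K=\inf_V\ \mathbb E\|U-P_VU\|^2,$$
where $V$ ranges over subspaces spanned by at most $K$ real products. Define $e_K^{\mathbb C}$ in the same way with complex factors and complex coefficients.

This is the population criterion of Consagra et al. (2021) before the marginal spaces are truncated. It satisfies $\tau(K)\le e_K^{\mathbb C}\le e_K$. We do not assume that the infimum is attained.

**Definition 2.2 (Asymmetry order).** The *asymmetry order* $q$ of $U$ is the number of indices $d$ for which $c(\ell_1,\dots,\ell_D)$ is not invariant under $\ell_d\mapsto-\ell_d$.

Since $c$ is even, $q\ne1$. Isotropic covariances have $q=0$, as do the fully symmetric space-time covariances of Gneiting (2002). Transport, or anisotropy oblique to the axes, produces $q\ge2$.

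### 2.2 Approximation Properties

**Theorem 2.1 (Sufficient rank).** *Under Assumption 1, for all integers $k\ge0$ and $K\ge(q+1)k$,*
$$e_K\le\frac{K+1}{K+1-(q+1)k}\,\tau(k).\tag{1}$$
*Whatever the value of $q$, for all $K\ge k$,*
$$e_K^{\mathbb C}\le\frac{K+1}{K+1-k}\,\tau(k).\tag{2}$$
*If the real factors are restricted to finite-dimensional subspaces of the $H_d$ with tensor product $\mathcal H_{\boldsymbol m}$, then (1) holds with $\mathbb E\|U-P_{\mathcal H_{\boldsymbol m}}U\|^2$ added to its right side.*

In particular, any rank $K\ge(1+1/\varepsilon)(q+1)k$ achieves error at most $(1+\varepsilon)\tau(k)$. No further smoothness or eigenvalue gap is required, and no unknown tensor approximation error appears. The dimension enters only through $q$, and by (2) this dependence is due entirely to the use of real factors.

Some assumption on the covariance is necessary. If $U=Z\exp(x_1x_2)$ on $[0,1]^2$ with $Z$ standard normal, then $\tau(1)=0$. But $e_K>0$ for every $K$, because the kernel $\exp(x_1x_2)$ has infinitely many nonzero singular values.

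## 3 Necessity of the Rank Inflation

### 3.1 Travelling Waves

**Definition 3.1 (Travelling wave).** Let $2\le q\le D$ and let $\mathcal M=[0,1]^D$ carry Lebesgue measure. A *travelling wave of order $q$* is a field $U(\boldsymbol x)=W(x_1+\cdots+x_q)$, where $W$ is a mean zero stationary process with covariance function
$$\sum_{j\ge1}w_j\cos(2\pi jt),\qquad w_j\ge0,\quad0<\sum_jw_j<\infty .$$

If $x_q$ is read as time, then $U$ is a random periodic profile moving at constant speed. Its asymmetry order is $q$. With $v_j(\boldsymbol x)=e^{2\pi ij(x_1+\cdots+x_q)}$, its covariance is
$$C(\boldsymbol x,\boldsymbol y)=\sum_{j\ge1}\frac{w_j}2\Big[v_j(\boldsymbol x)\overline{v_j(\boldsymbol y)}+\overline{v_j(\boldsymbol x)}v_j(\boldsymbol y)\Big].\tag{3}$$
The nonzero eigenvalues are therefore the nonzero numbers $w_j/2$, each taken twice. Define
$$\gamma_q=\min\{7/8,\ 6/q\}.$$

**Theorem 3.1 (Necessary rank).** *Every travelling wave of order $q$ satisfies, for every $K$,*
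$$\tau(\gamma_qK)\ \le\ e_K\ \le\ \tau\Big(2\Big\lfloor\frac K{q+1}\Big\rfloor\Big).\tag{4}$$

By (3), these fields have $e_K^{\mathbb C}=\tau(K)$. In contrast, for every spectrum and every $K>q$, the best $K$ real products do the work of only $\Theta(K/q)$ eigenfunctions. Together the two theorems identify the order of the worst-case inflation.

**Corollary 3.2.** *If $\kappa>q+1$, every field of asymmetry order $q$ satisfying Assumption 1 has*
$$e_{\lceil\kappa k\rceil}\le\frac{\kappa}{\kappa-q-1}\,\tau(k)\qquad\text{for all }k .$$
*If $q\ge2$ and $0<\kappa<\max(8/7,\,q/6)$, there is such a field for which $e_{\lceil\kappa k\rceil}/\tau(k)$ tends to infinity at least exponentially in $k$.*

The case $D=q=2$, $\kappa=1$ shows that the relative inefficiency of the optimal MPB can grow without bound as the rank increases, even for stationary images. The lower bound in (4) is also stable. Both $e_K$ and $\tau(k)$ are infima of $\operatorname{tr}[(I-P)C]$ over fixed families of projections, so a perturbation of $C$ changes them by at most its trace norm.

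### 3.2 A Direct Sum Inequality

The lower bound cannot be obtained by treating the waves one at a time, because waves can share products. For example, let $u_j(x)=e^{2\pi ijx}$, write $u_1=a+ib$ with $a,b$ real, and consider the waves $u_j\otimes u_1^{\otimes(D-1)}$ for $j\le n$. Choose distinct complex numbers $z_1,\dots,z_n$ near $i$. Interpolation at the $z_j$ and $\bar z_j$ gives a polynomial $y(t)$ of degree less than $2n$, with coefficients in the real space $H_1$, such that $y(z_j)=u_j$. The polynomial
$$F(t)=y(t)\otimes(a+tb)^{\otimes(D-1)}$$
has degree at most $2n+D-2$. Its values at $2n+D-1$ real points are real products whose complex span contains every $F(z_j)$. Letting $z_j\to i$, we see that $2n+D-1$ products approximate all $n$ waves to any accuracy.

The next theorem rules out such savings when the waves are orthogonal in every coordinate.

**Theorem 3.3 (Direct sum inequality).** *Let $D\ge2$ and let $H_1,\dots,H_D$ be real Hilbert spaces. For each $d$, let $\{a_{j,d},b_{j,d}\}_j$ be a finite or countable orthonormal system in $H_d$, with a common index set for $j$. Put*
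$$u_{j,d}=(a_{j,d}+ib_{j,d})/\sqrt2,\qquad v_j=u_{j,1}\otimes\cdots\otimes u_{j,D}.$$
*If $V$ is spanned by $K$ real products, then*
$$2\sum_j\|P_Vv_j\|^2\le\gamma_DK.\tag{5}$$

An unrestricted real subspace of dimension $K$ can make the left side equal to $K$. Inequality (5) places no condition on the angles between the products, so it covers nearly dependent bases like the one in the example.

**Corollary 3.4 (Real tensor approximation).** *Let $D\ge2$.*

*(a) Let $g$ be real, 1-periodic and square integrable with mean zero, and let $\tau(k)$ be the squared error of its best $k$-term approximation by complex Fourier modes. The infimal squared $\mathbb L^2([0,1]^{D+1})$ error in approximating $g(x_0+\cdots+x_D)$ by a sum of $K$ real products lies between $\tau(\gamma_DK)$ and $\tau(2\lfloor K/(D+1)\rfloor)$.*

*(b) Let $\mathcal T$ be the real tensor of order $D+1$ that represents componentwise multiplication $(\mathbb C^n)^D\to\mathbb C^n$ in the standard real bases. Every real tensor $\mathcal T'$ of rank at most $K$ satisfies*
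$$\|\mathcal T-\mathcal T'\|_F^2\ge\Big(1-\frac{\gamma_DK}{2n}\Big)\|\mathcal T\|_F^2 .$$
*Hence the real border rank of $\mathcal T$, the least $K$ for which $\mathcal T$ is a limit of such $\mathcal T'$, lies between $n\max(16/7,\,D/3)$ and $n(D+1)$.*

For comparison, the complex rank of $\mathcal T$ is $2n$ for every $D$.

### 3.3 Orthogonality and Regularization

Achieving a linear dependence on $q$ requires badly conditioned bases. Beylkin and Mohlenkamp (2005) discuss the tension between separation rank and conditioning, and here it has a simple quantitative form.

**Proposition 3.5.** *Let $U$ be a travelling wave of order $q$. Let $\zeta_1,\dots,\zeta_K$ be real products of unit norm whose Gram matrix has least eigenvalue $\lambda_{\min}$, and let $\lambda\ge0$ satisfy $\lambda_{\min}+\lambda>0$. Then*
$$\mathbb E\min_{\boldsymbol\beta\in\mathbb R^K}\Big\{\Big\|U-\sum_r\beta_r\zeta_r\Big\|^2+\lambda|\boldsymbol\beta|^2\Big\}\ \ge\ \tau(0)-\frac{2^{1-q}K\rho_1}{\lambda_{\min}+\lambda}.$$

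Suppose that $w_1=\cdots=w_n$ and all other weights vanish. To explain half of the variance takes $n$ eigenfunctions, or $n$ complex products. It takes between $qn/6$ and $(q+1)\lceil n/2\rceil$ real products, and at least $2^{q-1}n$ orthonormal real products. Likewise, with a fixed ridge penalty on the coefficients, halving the penalized criterion requires a rank exponential in $q$.

## 4 Discussion and Future Work

For stationary fields, marginal product bases do escape the curse of dimensionality relative to FPCA: the rank needs to grow by a factor at most linear in $D$, and linear growth occurs. The results also suggest a modification of the model. Representations $\operatorname{Re}\sum_r\beta_r\prod_d\xi_{r,d}(x_d)$ with complex factors and coefficients use twice as many real parameters per term. They satisfy the dimension-free bound (2), since taking real parts cannot increase the error.

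We have not determined the sharp constants. The best constant in (5) lies between $2/(D+1)$, by Lemma S2, and $\gamma_D$. Our bounds also concern the population optimum, and they do not show that block coordinate descent finds it. Finally, it would be useful to know which nonstationary covariances admit a bounded inflation of the rank.

---

# SUPPLEMENTARY MATERIAL

## S1 Theory and Proofs

### Sufficient Rank

The first lemma is the volume sampling bound of Guruswami and Sinop (2012). We include the argument to cover complex Hilbert spaces.

**Lemma S1.** *Let $X$ be a bounded random element of $\mathcal H_{\mathbb C}$ with $\mathbb E[X(\boldsymbol x)\overline{X(\boldsymbol y)}]=C(\boldsymbol x,\boldsymbol y)$. For integers $s\ge k\ge0$, there are at most $s$ values of $X$ whose complex span $L$ satisfies*
$$\mathbb E\|U-P_LU\|^2\le\frac{s+1}{s+1-k}\,\tau(k).$$

*Proof.* For a fixed subspace $L$, both $\mathbb E\|U-P_LU\|^2$ and $\mathbb E\|X-P_LX\|^2$ equal $R(L):=\operatorname{tr}[(I-P_L)C]$. Let $X_1,X_2,\dots$ be independent copies of $X$. Let $L_s$ be the span and $\Delta_s$ the Gram determinant of the first $s$ copies, and let $\sigma_s$ be the $s$th elementary symmetric function of the $\rho_l$, with $\Delta_0=\sigma_0=1$.

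The Cauchy–Binet formula gives
$$\Delta_s=\sum_{l_1<\cdots<l_s}\big|\det(\langle X_\alpha,\psi_{l_\beta}\rangle)_{\alpha,\beta\le s}\big|^2 .$$
Expanding the determinants and using $\mathbb E[\langle X,\psi_l\rangle\overline{\langle X,\psi_{l'}\rangle}]=\rho_l\mathbb I\{l=l'\}$ yields $\mathbb E\Delta_s=s!\,\sigma_s$. Since $\Delta_{s+1}=\Delta_s\|X_{s+1}-P_{L_s}X_{s+1}\|^2$, we also have $\mathbb E[\Delta_sR(L_s)]=(s+1)!\,\sigma_{s+1}$. If $\sigma_s>0$, some outcome therefore satisfies
$$R(L_s)\le(s+1)\sigma_{s+1}/\sigma_s.\tag{S.1}$$
A set of $s+1$ indices has at least $s+1-k$ members exceeding $k$. Hence $(s+1-k)\sigma_{s+1}\le\sigma_s\tau(k)$, which proves the claim in this case.

If $\sigma_s=0$, then $C$ has rank $s'<s$, and (S.1) applied with $s'$ gives a span with zero error. ∎

**Lemma S2.** *If a complex product $v$ has at most $q$ nonreal factors, there is a space $V$ spanned by at most $q+1$ real products such that $v,\bar v\in V_{\mathbb C}$.*

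*Proof.* Write $v=\bigotimes_d(a_d+ib_d)$ with $a_d,b_d$ real. The polynomial $F(t)=\bigotimes_d(a_d+tb_d)$ has degree at most $q$. By Lagrange interpolation, $F(i)$ and $F(-i)$ are complex linear combinations of the real products $F(0),\dots,F(q)$. ∎

**Proof of Theorem 2.1.** Rescale so that $c(\boldsymbol 0)=1$. By Bochner's theorem, $c(\boldsymbol\ell)=\mathbb E\prod_de^{i\omega_d\cdot\ell_d}$ for a random frequency $\boldsymbol\omega$. Let $S$ be the set of the $q$ asymmetric coordinates. Averaging over the signs of $\ell_d$ for $d\notin S$ gives
$$c(\boldsymbol\ell)=\mathbb E\prod_{d\in S}e^{i\omega_d\cdot\ell_d}\prod_{d\notin S}\cos(\omega_d\cdot\ell_d).$$
Take phases $\vartheta_d$ uniform on $[0,2\pi]$, independent of each other and of $\boldsymbol\omega$, and set
$$X(\boldsymbol x)=\prod_{d\in S}e^{i\omega_d\cdot x_d}\prod_{d\notin S}\sqrt2\cos(\omega_d\cdot x_d+\vartheta_d).$$
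Then $X$ satisfies the hypothesis of Lemma S1, and each of its values is a product with at most $q$ nonreal factors. The choice $s=K$ proves (2).

For (1), take $s=\lfloor K/(q+1)\rfloor\ge k$. By Lemma S2, the space $L$ of Lemma S1 lies in $V_{\mathbb C}$ for some $V$ spanned by at most $K$ real products. Hence $e_K\le\tau(k)/(1-k/(s+1))$. Since $s+1\ge(K+1)/(q+1)$, this gives (1).

Finally, $Q=P_{\mathcal H_{\boldsymbol m}}$ is a tensor product of marginal projections, so it maps real products to real products with admissible factors. The last assertion follows from
$$\|U-QP_VU\|^2=\|U-QU\|^2+\|Q(U-P_VU)\|^2\le\|U-QU\|^2+\|U-P_VU\|^2.\qquad∎$$

### Randomized Substitution

We now work in the setting of Theorem 3.3. It suffices to treat finitely many indices $j$ and $K\ge1$. Let $V$ be spanned by the real products $\bigotimes_d\xi_{r,d}$, $r\in[K]$. For $S\subset[D]$ and $A\subset[K]$, define
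$$V_S(A)=\operatorname{span}\Big\{\bigotimes_{d\in S}\xi_{r,d}:r\in A\Big\},\qquad h_{j,S}(A)=\Big\|P_{V_S(A)}\bigotimes_{d\in S}u_{j,d}\Big\|^2 .$$
An empty tensor product is the scalar $1$, so $h_{j,\emptyset}(A)=\mathbb I\{A\ne\emptyset\}$. We abbreviate $f_{j,d}=h_{j,\{d\}}$. The goal is to bound $\sum_jh_{j,[D]}([K])$.

Since $V_{[D]}(A)\subset V_S(A)\otimes\bigotimes_{d\notin S}H_d$, we have
$$h_{j,[D]}(A)\le h_{j,S}(A).\tag{S.2}$$

**Lemma S3.** *If $S\neq\emptyset$ and $A\subset A'$, then $h_{j,S}(A)\le h_{j,S}(A')$ and*
$$\sum_j\big[h_{j,S}(A')-h_{j,S}(A)\big]\le\tfrac12|A'\setminus A| .$$
*In particular, $\sum_jf_{j,d}(A)\le|A|/2$, and $f_{j,d}(\{r\})\le1/2$ for each $r$.*

*Proof.* Put $y_j=\bigotimes_{d\in S}u_{j,d}$. The vectors $y_j,\bar y_j$ together form an orthonormal system. Adding one index to $A$ increases $h_{j,S}$ by $|\langle z,y_j\rangle|^2$, where $z$ is a real vector of norm $0$ or $1$ that does not depend on $j$. Because $z$ is real, $|\langle z,y_j\rangle|=|\langle z,\bar y_j\rangle|$. Bessel's inequality then gives $2\sum_j|\langle z,y_j\rangle|^2\le1$. Add the indices of $A'\setminus A$ one at a time. ∎

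The next lemma bounds the projection of a wave by the failure probability of a deletion procedure. Fix $j$, let $\theta_1,\dots,\theta_D$ be independent and uniform on $(0,1)$, and put $A_0=[K]$. At step $d=1,\dots,D$:

1. Offer an ordered list of indices, possibly empty. The list may depend on $\theta_1,\dots,\theta_{d-1}$ and on auxiliary randomness independent of all the $\theta$'s.
2. Find the longest initial segment $B$ of the list with $f_{j,d}(B)<\theta_d$, and delete it: $A_d=A_{d-1}\setminus B$.

**Lemma S4.** *For every such rule for choosing the lists, $h_{j,[D]}([K])\le\mathbb P(A_D\ne\emptyset)$.*

*Proof.* Condition on the auxiliary randomness and on $\theta_1,\dots,\theta_{d-1}$. Write $A=A_{d-1}$ and $S=\{d+1,\dots,D\}$. Let $\emptyset=B_0\subset\cdots\subset B_L$ be the initial segments of the list offered at step $d$. Put $E_l=V_{\{d\}}(B_l)$ for $l\le L$ and $E_{L+1}=H_d$, and let $F_l$ be the orthogonal complement of $E_l$ in $E_{l+1}$.

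Then $H_d=\bigoplus_{l=0}^LF_l$, and $\xi_{r,d}\perp F_l$ whenever $r\in B_l$. Decomposing each $\xi_{r,d}$ accordingly gives
$$V_{\{d\}\cup S}(A)\subset\bigoplus_{l=0}^LF_l\otimes V_S(A\setminus B_l).$$
The summands are orthogonal, so
$$h_{j,\{d\}\cup S}(A)\le\sum_{l=0}^L\|P_{F_l}u_{j,d}\|^2\,h_{j,S}(A\setminus B_l).$$
The deleted segment is $B_l$ exactly when $\|P_{E_l}u_{j,d}\|^2<\theta_d\le\|P_{E_{l+1}}u_{j,d}\|^2$, an event of probability $\|P_{F_l}u_{j,d}\|^2$. The right side is therefore the conditional expectation of $h_{j,S}(A_d)$. Iterating over $d$ gives $h_{j,[D]}([K])\le\mathbb Eh_{j,\emptyset}(A_D)=\mathbb P(A_D\ne\emptyset)$. ∎

We also need an elementary renewal estimate.

**Lemma S5.** *Let $Y_1,Y_2,\dots$ be independent with $\mathbb P(Y_i=y)=p(y):=2^{1-y}$ for $y=2,3,\dots$, and let $M=\min\{m:Y_1+\cdots+Y_m\ge D\}$. Then $1\le M\le D$ and $\mathbb E[1/M]\le3/D$.*

*Proof.* The bounds on $M$ are immediate. Since $\mathbb EY_1=3$, it is enough to show that $\mathbb E[Y_1\mid M=m]\ge D/m$ for every possible value $m$. This is clear for $m=1$.

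For $m\ge2$, put $R=D-Y_1-\cdots-Y_{m-1}$, which is at least $1$ on $\{M=m\}$. Note that $\mathbb P(Y_m\ge y)=2p(y)$ for $y\ge2$. So for integers $y_1,\dots,y_m\ge2$ with sum $D$,
$$\mathbb P\big(M=m,\ (Y_1,\dots,Y_{m-1},R)=(y_1,\dots,y_m)\big)=2\prod_{i=1}^mp(y_i).$$
This expression is symmetric in the $y_i$, so $Y_1$ has conditional mean $D/m$ on $\{M=m,R\ge2\}$. On $\{M=m,R=1\}$, the variables $Y_1,\dots,Y_{m-1}$ are exchangeable with sum $D-1$. There the conditional mean of $Y_1$ is $(D-1)/(m-1)\ge D/m$. ∎

### The Direct Sum Inequality

**Proof of Theorem 3.3 with the constant $6/D$.**

*Step 1: the procedure.* Let $\pi_1,\dots,\pi_K$ be a uniformly random ordering of $[K]$, independent of the $\theta$'s and common to all $j$. Fix $j$ and put $t_0=0$.

As long as $t_{d-1}<\infty$, offer the list $\pi_{t_{d-1}+1},\dots,\pi_K$ at step $d$. If the whole list is deleted, which includes the case of an empty list, put $t_d=\infty$. Otherwise let $t_d$ be the position in $\pi$ of the first entry of the list that is not deleted, and call step $d$ a *stop*. The index $\pi_{t_d}$ survives and is skipped by the next list.

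Let $N_j\le D$ be the number of stops. Put $T_{j,d}=t_d-t_{d-1}$ for $d\le N_j$, and $T_{j,d}=\infty$ otherwise. If $N_j<D$, exactly $N_j$ indices remain after step $N_j+1$. At each later step, offer one remaining index, if there is one. By Lemma S3 it is deleted whenever $\theta_d>1/2$.

*Step 2: the failure probability.* For $n<D$, the event $\{N_j=n\}$ depends only on $\pi$ and $\theta_1,\dots,\theta_{n+1}$. On this event, $A_D\ne\emptyset$ requires that fewer than $n$ of the remaining $D-n-1$ thresholds exceed $1/2$. The variables $Y_i-1$ of Lemma S5 are distributed as the waiting times between successes in fair coin tossing. Therefore
$$\mathbb P(A_D\ne\emptyset\mid N_j=n)\le\mathbb P\Big(\sum_{i=1}^n(Y_i-1)>D-n-1\Big)=\mathbb P(M\le n).$$
The bound $\mathbb P(M\le n)$ also holds for $n=D$, where it equals $1$. Lemma S4 now gives
$$h_{j,[D]}([K])\le\sum_{n=0}^D\mathbb P(N_j=n)\,\mathbb P(M\le n)=\sum_{m=1}^D\mathbb P(M=m)\,\mathbb P(N_j\ge m).\tag{S.3}$$

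*Step 3: few waves stop early.* We claim that, for every $d$ and every real $t\ge0$,
$$\sum_j\mathbb P(T_{j,d}\le t)\le t/2.\tag{S.4}$$
Different waves begin step $d$ at different positions of $\pi$, so Lemma S3 does not apply directly. We compare all of them with a single set, using a simple case of predictable sampling (Kallenberg, 1988). Let $l=\lfloor t\rfloor$, and let $B^*$ consist of the last $\min(l,K)$ entries of $\pi$.

Fix $j$ and a finite value $s$. The event $\{t_{d-1}=s\}$ is determined by $\theta_1,\dots,\theta_{d-1}$ and $\pi_1,\dots,\pi_s$. Condition on these variables, on that event. The other $K-s$ entries of $\pi$ are then in uniformly random order.

Put $l'=\min(l,K-s)$. We have $T_{j,d}\le t$ exactly when $f_{j,d}(\{\pi_{s+1},\dots,\pi_{s+l'}\})\ge\theta_d$. The set appearing here has the same conditional law as the set of the last $l'$ entries of $\pi$, which is contained in $B^*$. Since $f_{j,d}$ is monotone and $\theta_d$ is an independent uniform variable, the conditional probability of $\{T_{j,d}\le t\}$ is at most the conditional mean of $f_{j,d}(B^*)$.

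The event $\{T_{j,d}\le t\}$ can occur only if $t_{d-1}$ is finite. Summing over $s$ therefore gives $\mathbb P(T_{j,d}\le t)\le\mathbb Ef_{j,d}(B^*)$. The set $B^*$ does not depend on $j$, so Lemma S3 yields (S.4).

*Step 4: few waves stop often.* Let $1\le m\le D$ and $\alpha=2K/m$. On $\{N_j\ge m\}$ we have $T_{j,1}+\cdots+T_{j,m}\le K$, and hence $\sum_{d\le m}(\alpha-T_{j,d})_+\ge m\alpha-K=K$. Using (S.4),
$$\sum_j\mathbb P(N_j\ge m)\le\frac1K\sum_{d=1}^m\sum_j\mathbb E(\alpha-T_{j,d})_+=\frac1K\sum_{d=1}^m\int_0^\alpha\sum_j\mathbb P(T_{j,d}\le t)\,dt\le\frac{m\alpha^2}{4K}=\frac Km .$$
Summing (S.3) over $j$ and applying Lemma S5, we obtain
$$\sum_j\|P_Vv_j\|^2\le K\,\mathbb E[1/M]\le3K/D.\qquad∎$$

**Proof of Theorem 3.3 with the constant $7/8$.** By (S.2) we may assume $D=2$. Write $h_j=h_{j,\{1,2\}}$ and $\Sigma=\sum_jh_j([K])$. Let $A$ be a uniformly random subset of $[K]$, with complement $A^c$, and put
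$$F_j=f_{j,1}(A),\qquad G_j=f_{j,2}(A),\qquad G_j'=f_{j,2}(A^c).$$

First, $V_{\{1,2\}}(A)\subset V_{\{1\}}(A)\otimes V_{\{2\}}(A)$, so $h_j(A)\le F_jG_j$. Lemma S3 gives $\Sigma\le\sum_jh_j(A)+|A^c|/2$. Taking expectations,
$$\Sigma\le\frac K4+\sum_j\mathbb E[F_jG_j].\tag{S.5}$$

Second, each of the $K$ products is orthogonal to $V_{\{1\}}(A)^\perp\otimes V_{\{2\}}(A^c)^\perp$. Hence
$$h_j([K])\le1-(1-F_j)(1-G_j')=F_j+G_j'-F_jG_j' .$$
Lemma S3 gives $\sum_j(F_j+G_j')\le K/2$, so
$$\Sigma\le\frac K2-\sum_j\mathbb E[F_jG_j'].\tag{S.6}$$

The variables $G_j$ and $G'_j$ have the same law. Adding (S.5) and (S.6), and bounding each covariance by the mean of the two variances, we get
$$2\Sigma\le\frac{3K}4+\sum_j\big[\operatorname{Cov}(F_j,G_j)-\operatorname{Cov}(F_j,G_j')\big]\le\frac{3K}4+\sum_j\big[\operatorname{Var}F_j+\operatorname{Var}G_j\big].$$

The Efron–Stein inequality (Boucheron, Lugosi, and Massart, 2013, Theorem 3.1) states, for any real function $f$ of a uniformly random subset, that
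$$\operatorname{Var}f(A)\le\frac14\sum_{r=1}^K\mathbb E\Big[\big(f(A\cup\{r\})-f(A\setminus\{r\})\big)^2\Big].$$
For fixed $d$, $r$ and $A$, the increments of the functions $f_{j,d}$ are nonnegative and sum over $j$ to at most $1/2$, by Lemma S3. Their squares therefore sum to at most $1/4$. It follows that $\sum_j\operatorname{Var}F_j\le K/16$, and likewise for the $G_j$. Thus $2\Sigma\le3K/4+K/8=7K/8$. ∎

### Consequences

**Proof of Theorem 3.1.** Apply Lemma S2 to the $\lfloor K/(q+1)\rfloor$ waves $v_j$ of largest weight. The resulting real products number at most $K$, and their span contains the corresponding pairs of eigenfunctions. This gives the upper bound.

For the lower bound, let $V$ be spanned by $K$ real products, and let $V'$ be spanned by the products of their first $q$ factors. As in (S.2), $\|P_Vv_j\|\le\|P_{V'}v_j\|$, where on the right $v_j$ is viewed as a function of $q$ variables. Apply Theorem 3.3 in these $q$ coordinates, with $a_{j,d}=\sqrt2\cos(2\pi jx_d)$ and $b_{j,d}=\sqrt2\sin(2\pi jx_d)$. It gives $2\sum_j\|P_Vv_j\|^2\le\gamma_qK$.

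By (3), the eigenfunctions $\psi_l$ with positive eigenvalue may be taken among the $\sqrt2\operatorname{Re}v_j$ and $\sqrt2\operatorname{Im}v_j$. The corresponding numbers $\|P_V\psi_l\|^2$ thus lie in $[0,1]$ and sum to at most $\gamma_qK$. Under these constraints, the explained variance $\sum_l\rho_l\|P_V\psi_l\|^2$ is largest when the available mass is assigned to the leading eigenvalues. It is therefore at most $\tau(0)-\tau(\gamma_qK)$. ∎

**Proof of Corollary 3.2.** The first assertion is (1) with $K=\lceil\kappa k\rceil$. For the second, take the travelling wave with $w_j=e^{-j}$, whose tail $\tau(t)$ lies between two positive multiples of $e^{-t/2}$. By (4), the ratio $e_{\lceil\kappa k\rceil}/\tau(k)$ is at least a positive multiple of $e^{(1-\gamma_q\kappa)k/2}$, and $\gamma_q\kappa<1$. ∎

**Proof of Corollary 3.4.** (a) Assume $g\ne0$, and let $x_0$ be uniform on $[0,1]$. Then $U(\boldsymbol x)=g(x_0+x_1+\cdots+x_D)$ is a travelling wave of order $D$ whose eigenvalues are the squared moduli of the Fourier coefficients of $g$. An approximant has the form $\sum_r\beta_r(x_0)\zeta_r(\boldsymbol x)$ with real products $\zeta_r$. For fixed $\zeta_r$, the best coefficients are obtained by projection at each $x_0$. The infimal error is thus $e_K$, and (4) applies.

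(b) Let $a_{j,d},b_{j,d}$ be the standard basis vectors for the real and imaginary parts of the $j$th coordinate of the $d$th input. The $2n$ slices of $\mathcal T$ along the output mode are $2^{D/2}\operatorname{Re}v_j$ and $2^{D/2}\operatorname{Im}v_j$, so $\|\mathcal T\|_F^2=2^Dn$. All slices of $\mathcal T'$ lie in one space $V$ spanned by $K$ real products. By (5),
$$\|\mathcal T-\mathcal T'\|_F^2\ge2^D\sum_{j=1}^n\big(1-\|P_Vv_j\|^2\big)\ge2^D\big(n-\gamma_DK/2\big).$$
The border rank is therefore at least $2n/\gamma_D=n\max(16/7,D/3)$. By Lemma S2, the slices of $\mathcal T$ lie in the span of $n(D+1)$ real products, which gives the upper bound. ∎

**Proof of Proposition 3.5.** Let $\zeta=\prod_d\xi_d$ with unit real factors, and let $u_j(x)=e^{2\pi ijx}$. As in Lemma S3, $\sum_{j\ge1}|\langle\xi_d,u_j\rangle|^2\le1/2$ for each $d\le q$. Hence $\sum_j|\langle\zeta,v_j\rangle|^2\le2^{-q}$. Since $w_j\le2\rho_1$, equation (3) gives
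$$\mathbb E\langle U,\zeta\rangle^2=\sum_jw_j|\langle\zeta,v_j\rangle|^2\le2^{1-q}\rho_1 .$$
For every $\boldsymbol\beta$, the penalized criterion is at least
$$\|U\|^2-2\sum_r\beta_r\langle U,\zeta_r\rangle+(\lambda_{\min}+\lambda)|\boldsymbol\beta|^2\ \ge\ \|U\|^2-\frac{\sum_r\langle U,\zeta_r\rangle^2}{\lambda_{\min}+\lambda}.$$
Taking expectations completes the proof. ∎
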